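\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\title{Can Attention Keep the Jacobian Lens Coherent?\\
A Dichotomy for Deep Keyed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ostrow} recently factored the Jacobian lens (J-lens) into magnitude, lag coherence and context coherence, and showed that a random sign, or \emph{key}, lowers the last of these. A deep network applies many keys, but it also averages over tokens through attention. We ask which effect wins. In our model, the tokenwise Jacobians are i.i.d.\ across layers and positions, and attention is a fixed distribution over lags. For bounded, nondegenerate Jacobians of any width, we prove a dichotomy. Suppose that two random walks with attention steps meet infinitely often, as they do for text when the mean attention distance is finite. Then context coherence decays exponentially with depth in every direction, unless the Jacobians preserve a common cone up to an overall sign. With such a cone, it stays bounded below in every direction outside a hyperplane. For every other attention profile, coherence can persist without a cone. For power-law attention, the boundary is the inverse square law. For residual layers $I+\varepsilon X$ with Gaussian $X$ of width $d$, we also determine the coherence at every depth, up to replacing $\varepsilon^2$ by $(1-1/d)\varepsilon^2$. When $d\ge2$ and $\varepsilon$ is small, local attention on text postpones the loss of coherence from depth of order $\varepsilon^{-2}$ to depth of order $\varepsilon^{-4}$.
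\end{abstract}

\section{Introduction}

The Jacobian lens of \citet{gurnee} reads a hidden state of a language model through the model's Jacobian, averaged over prompts and output positions. \citet{yan} relate this average to a least-squares readout. \citet{ostrow} instead treat depth as time and token position as space, and split the strength of a lens direction into three factors. One of them, context coherence $\rho_c$, measures how much of the response survives the average over prompts. To control it, they multiply a feature by a context-dependent sign of mean $\psi$, which they call a key, and obtain $\rho_c=\psi$.

Their calculation involves one key. With many layers, two effects compete. A single path through $L$ independent keys has coherence $\psi^L$. However, attention spreads a perturbation over more and more tokens, and the lens adds up the results. One might expect a law of large numbers to remove the effect of rare sign flips. Can attention keep the lens of a deep network coherent?

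We answer this question in a model with both of the coordinates used by \citet{ostrow}, and with matrix-valued keys. The answer depends on whether the keys preserve a cone, and on whether two paths drawn from the attention distribution keep meeting.

\paragraph{The lens of a keyed network.}
Tokens sit at positions $x\in\Z^D$, with $D=1$ for text and $D=2$ for images. The \emph{attention profile} $p$ is a probability distribution on lags $\tau\in\Z^D$. We assume that $p(0)>0$, which accounts for the residual stream, and that the support of $p$ generates $\Z^D$. For $D=1$, attention is causal if $p$ is supported on $\tau\ge0$. The context consists of i.i.d.\ real $d\times d$ matrices $W_{n,x}$, the \emph{keys}, each distributed as $W$ with mean $M$. Layer $n$ computes
\begin{equation}
h_{n,x}=W_{n,x}\sum_\tau p(\tau)\,h_{n-1,x-\tau}.
\label{eq:model}
\end{equation}
For a nonlinear network, Eq.~\eqref{eq:model} is a model of the linearized dynamics, in which $W_{n,x}$ is the Jacobian of the tokenwise block. The Jacobian across $L$ layers is a sum over paths,
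\begin{equation}
K_L(\tau)=\frac{\partial h_{L,\tau}}{\partial h_{0,0}}
=\sum_{0=x_0,\,x_1,\dots,\,x_L=\tau}\ \prod_{n=1}^Lp(x_n-x_{n-1})\;W_{L,x_L}\cdots W_{1,x_1}.
\label{eq:paths}
\end{equation}
The response in one context is $G_L=\sum_\tau K_L(\tau)$, and the lens is $J_L=\E G_L=M^L$. For a unit vector $v$, the three factors of \citet{ostrow} are
\begin{equation}
a=\E\sum_\tau|K_L(\tau)v|,\qquad
\rho_\tau=\frac{\E|G_Lv|}{a},\qquad
\rho_c=\frac{|J_Lv|}{\E|G_Lv|},
\end{equation}
with $0/0=0$. Their lens uses the lags $1,\dots,H$. We sum over all lags and return to windows below. Throughout, $|\cdot|$ is the Euclidean norm, and $\norm\cdot$ is the operator norm of a linear map or the $\ell^2$ norm of a function of position.

\paragraph{Invariant cones and directed polymers.}
With only one token, $G_L$ is a product of i.i.d.\ matrices. \citet{protasov} characterized the common invariant cones of an irreducible finite family by comparing the growth of the mean norm of such products with the Perron eigenvalue of the mean matrix. His argument concerns products of fixed finite dimension. In Eq.~\eqref{eq:paths}, the perturbation is averaged over an unbounded number of sites. We show that the cone criterion survives this averaging exactly when the difference of two attention walks is recurrent.

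For scalar $W\ge0$, Eq.~\eqref{eq:paths} is a directed polymer \citep{bolthausen}. \citet{junk} proved that its normalized partition function tends to zero whenever the difference walk is recurrent, and that exponential convergence needs an additional condition on the tails of $p$. In that setting $\rho_c$ is identically one. For signed $W$, Eq.~\eqref{eq:paths} is the interference model of \citet{nss}. Complex weights on trees were treated by \citet{des}. On the lattice, \citet{kim} and \citet{baldwin} gave heuristic and numerical evidence that the sign of the path sum loses its bias in $1+1$ dimensions, and the latter reported evidence for a biased phase in $2+1$ dimensions. Context coherence is a different order parameter, since it weights each sign by the size of the response. We have not found an earlier proof that it decays under every recurrent walk, even for $d=1$. Our exponential bound needs no condition on the tails of $p$.

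\section{Theory}

\paragraph{Recurrent and transient attention.}
Let $S_n$ and $S_n'$ be independent random walks from $0$ with steps of law $p$. Define
\begin{equation}
\cN_L=\#\{1\le n\le L:S_n=S_n'\},\qquad
R_L=\E\cN_L=\sum_{n=1}^L\norm{p^{*n}}^2 .
\end{equation}
We call $p$ \emph{recurrent} if $R_\infty=\infty$ and \emph{transient} otherwise. For text, every profile with finite mean distance is recurrent \citep{chung}. A causal power law $p(\tau)\asymp(1+\tau)^{-\beta}$ is recurrent exactly when $\beta\ge2$. For images, every profile with finite variance is recurrent (Appendix~\ref{app:profiles}).

\paragraph{Keys and cones.}
We require the keys to vary in every direction.

\begin{assumption}\label{ass}
The support $\cS$ of $W$ is bounded and is not contained in an affine hyperplane of $\R^{d\times d}$.
\end{assumption}

For $d=1$, this says that $W$ is bounded and not constant. A \emph{proper cone} is a closed convex cone in $\R^d$ that has nonempty interior and contains no line. We call $W$ \emph{cone-preserving} if, for some proper cone $\cC$, either $w\cC\subset\cC$ for all $w\in\cS$, or $-w\cC\subset\cC$ for all $w\in\cS$. Matrices with nonnegative entries are an example. A scalar key is cone-preserving when it does not take both signs.

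\begin{theorem}\label{thm:main}
Consider the network of Eq.~\eqref{eq:model}.
\begin{enumerate}
\item[(i)] If $W$ satisfies Assumption~\ref{ass} and is cone-preserving, there are a unit vector $l$ and $c>0$ such that $\rho_c\ge\rho_\tau\rho_c\ge c\,|l\cdot v|$ for every $p$, $L$ and unit $v$.
\item[(ii)] If $W$ satisfies Assumption~\ref{ass} and is not cone-preserving, and $p$ is recurrent, there are $C,\kappa>0$ such that, for every $L$ and unit $v$,
\begin{equation}
\boxed{\ \rho_c\le Ce^{-\kappa L}.\ }
\end{equation}
\item[(iii)] If $p$ is transient, then for every $d$ there is a law of $W$ that satisfies Assumption~\ref{ass}, is not cone-preserving, and has $\inf_{L,v}\rho_c>0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Part (ii) applies however rare the keys that break the cone may be, and however wide a finite attention window is. It remains true for causal attention if lag zero is left out of the lens. It also remains true if the attention weights are nonnegative random variables with mean $p$, independent across layers and independent of the keys.

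\paragraph{Why averaging fails.}
The law of large numbers would apply if the perturbation stayed spread out. Under recurrent attention, it does not. The proof has three steps.

First, from any starting shape, the perturbation almost surely reaches a state in which its $\ell^2$ norm is at least a fixed fraction of its signed total. Waiting for this state does not reduce the expected absolute total. Second, from such a state, a bounded number of further layers increases the expected absolute total by a fixed factor. If they did not, a compactness argument would produce an invariant cone. Repeating these steps gives an arbitrarily large gain, but at random times with no useful tail bound. Third, a single layer of independent keys separates the contributions of different tokens at a fixed cost. Once the gain exceeds this cost, the argument can be restarted, which gives exponential growth in ordinary depth.

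\subsection{Lags and frequencies}

\citet{ostrow} also propose $\omega$-J-lenses, built from $G_L^\omega=\sum_\tau e^{-\mathrm i\omega\cdot\tau}K_L(\tau)$. In our model, $J_L^\omega=\E G_L^\omega=\hat p(\omega)^LM^L$, where $\hat p(\omega)=\sum_\tau p(\tau)e^{-\mathrm i\omega\cdot\tau}$. Write $\rho_c^\omega=|J_L^\omega v|/\E|G_L^\omega v|$.

\begin{proposition}\label{prop:omega}
Under Assumption~\ref{ass}, there is $C$ such that, for every $L$, $\omega$ and unit $v$,
\[
\rho_c^\omega\le C\,\frac{|\hat p(\omega)|^L}{\norm{p^{*L}}}.
\]
The right side decays exponentially in $L$ for every nonzero $\omega\in[-\pi,\pi]^D$. If $p$ has finite support, then also $\rho_\tau\ge C^{-1}L^{-D/2}$.
\end{proposition}

Thus neither a cone nor transient attention protects a lens at a fixed nonzero frequency. The proof is in Appendix~\ref{app:omega}.

\section{Toy Models}

\subsection{Sign keys}

Take the keys of \citet{ostrow}, $W=\pm1$ with mean $\psi\in(0,1)$. Under recurrent attention, Theorem~\ref{thm:main} gives exponential decay for every such $\psi$. For any attention profile, the second-moment bound of Appendix~\ref{app:gauss} gives
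\begin{equation}
\rho_c^2\ge1-(\psi^{-2}-1)R_L .
\label{eq:signs}
\end{equation}
Hence some $\psi<1$ is coherent at all depths if and only if $p$ is transient. Among power laws for text, this requires attention to decay more slowly than $\tau^{-2}$.

\subsection{Residual layers}

The rate $\kappa$ in Theorem~\ref{thm:main} comes from compactness and is not explicit. For isotropic residual layers, a different argument gives bounds that nearly match at every depth. We allow any bounded complex weights $f(\tau)$ on the lags, which covers finite windows and $\omega$-J-lenses. Define
\[
G_L^f=\sum_\tau f(\tau)K_L(\tau),\qquad
\Lambda_L^f(s)=\E\Big[f(S_L)\overline{f(S_L')}\,(1+s)^{\cN_L}\Big].
\]

\begin{theorem}\label{thm:gauss}
Let $W=I+\varepsilon X$, where $X$ has independent $N(0,1/d)$ entries, and let $p$ be any probability distribution on lags. For every $L$, $f$ and unit $v$, we have $|\E G_L^fv|^2=\Lambda_L^f(0)$ and
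\begin{equation}
\boxed{\ \Lambda_L^f\big((1-\tfrac1d)\varepsilon^2\big)\le\big(\E|G_L^fv|\big)^2\le\Lambda_L^f(\varepsilon^2).\ }
\end{equation}
In particular, for $f=1$,
\begin{equation}
1-\varepsilon^2R_L\le\rho_c^2\le\frac1{1+(1-\frac1d)\varepsilon^2R_L}.
\label{eq:depth}
\end{equation}
Coherence stays bounded below if $\varepsilon^2R_\infty<1$. For $d\ge2$, it decays exponentially if $(1-\frac1d)\varepsilon^2R_\infty>1$.
\end{theorem}

The proof is in Appendix~\ref{app:gauss}. For $d\ge2$, let $L_*$ be the first depth at which $\rho_c\le1/2$. If $L_*$ is finite, Eq.~\eqref{eq:depth} gives $\varepsilon^2R_{L_*}\ge3/4$ and $\varepsilon^2R_{L_*-1}<6$. Combining this with Appendix~\ref{app:profiles} gives the following orders as $\varepsilon\to0$, with constants that depend only on $p$.
\begin{center}
\begin{tabular}{lll}
\hline
Attention & $R_L$ & Coherence depth\\
\hline
None ($p=\delta_0$) & $L$ & $L_*\asymp\varepsilon^{-2}$\\
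Text, finite variance & $\asymp L^{1/2}$ & $L_*\asymp\varepsilon^{-4}$\\
Text, power law with $2<\beta<3$ & $\asymp L^{(\beta-2)/(\beta-1)}$ & $L_*\asymp\varepsilon^{-2(\beta-1)/(\beta-2)}$\\
Text with $\beta=2$; images, finite variance & $\asymp\log L$ & $\log L_*\asymp\varepsilon^{-2}$\\
Text, power law with $1<\beta<2$ & bounded & $L_*=\infty$\\
\hline
\end{tabular}
\end{center}

\section{Discussion}

In a deep keyed network with recurrent attention and no invariant cone, the three factors of the lens behave quite differently.

\paragraph{Magnitude $a$.}
The mean size of a response exceeds the lens by an exponential factor, and this can reverse the order of two features. Compare a sign-keyed feature with one that is multiplied by a constant $g$ at each layer, where $\psi<g<\psi e^\kappa$. The lens favors the second by an exponential factor. The first has the exponentially larger mean absolute response.

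\paragraph{Lag coherence $\rho_\tau$.}
For a finite attention window, cancellation between lags costs at most a power of $L$ (Proposition~\ref{prop:omega}). The exponential loss comes from the average over contexts.

\paragraph{Context coherence $\rho_c$.}
This factor limits how well the lens can be estimated. An average over $n$ independent contexts has mean error at least $(\rho_c^{-1}-1)|J_Lv|/\sqrt{8n}$ whenever $J_Lv\ne0$ (Appendix~\ref{app:layer}). A fixed relative accuracy in this sense therefore needs exponentially many prompts at large depth. Earlier studies of depth used second moments, such as gradient correlations \citep{balduzzi} and averaged squared Jacobian norms \citep{alekseev}. Second moments alone cannot prove a loss of $\rho_c$. Nonconstant positive scalar keys under recurrent attention have exponentially growing relative variance, and yet $\rho_c=1$.

\paragraph{Limitations.}
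We assume independent keys and a single scalar attention profile. Trained transformers have correlated Jacobians, content-dependent attention and several heads with different value maps. We report no experiments on them. The decay in Theorem~\ref{thm:main} may be very slow, as Eq.~\eqref{eq:signs} shows. Finally, $\rho_c$ is a ratio of first moments and can be governed by rare contexts. We do not determine the Lyapunov exponent of a typical context, or the unweighted sign bias studied in the physics literature.

\appendix

\section{A lower bound for one layer}\label{app:layer}

Assumption~\ref{ass} holds in Appendices~\ref{app:layer}--\ref{app:omega}. Put $B=\max_{w\in\cS}\norm w$. The mean $M$ is an interior point of $\conv\cS$, since a supporting hyperplane through the mean would contain $W$ almost surely. Fix $r>0$ such that
\begin{equation}
M+\Delta\in\conv\cS\qquad\text{whenever }\norm\Delta\le r.
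\label{eq:interior}
\end{equation}
A \emph{perturbation} is a function $u\in\ell^1(\Z^D;\R^d)$.

For vectors $e_x$ in a Euclidean space and independent fair signs, the Khinchin--Kahane inequality gives $\E|\sum\pm e_x|\ge2^{-1/2}(\sum|e_x|^2)^{1/2}$ \citep{latala}. Let $Y_x$ be independent random vectors with $\sum\E|Y_x|<\infty$, and let $Y_x'$ be independent copies. The differences $Y_x-Y_x'$ are symmetric, so this inequality and Jensen's inequality yield
\begin{equation}
\E\Big|\sum_xY_x\Big|\ge\frac12\E\Big|\sum_x(Y_x-Y_x')\Big|
\ge\frac1{\sqrt8}\Big(\sum_x\big(\E|Y_x-Y_x'|\big)^2\Big)^{1/2}.
\label{eq:sym}
\end{equation}
Applied to $n$ copies of $(G_Lv-J_Lv)/n$, this gives the sampling bound in the Discussion, because $\E|G_Lv-G_L'v|\ge\E|G_Lv|-|J_Lv|$.

\begin{lemma}[One layer]\label{lem:layer}
There is $c_0>0$, depending only on the law of $W$, with the following property. Let $u$ be a perturbation and $(W_x)$ i.i.d.\ copies of $W$. Let $(\Gamma_x)$ be uniformly bounded random real-linear maps from $\R^d$ to a Euclidean space, jointly independent of $(W_x)$. Then
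\[
\E\Big|\sum_x\Gamma_xW_xu(x)\Big|\ge c_0\Big(\sum_x(\E\norm{\Gamma_x})^2|u(x)|^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
For unit vectors $e,e'$, the variable $e\cdot We'$ is not constant. By compactness, $\E|e\cdot(W-W')e'|\ge c_1>0$ uniformly. If $e$ is a top right singular vector of $\Gamma$, then $|\Gamma y|\ge\norm\Gamma\,|e\cdot y|$. Hence
\[
\E\big[\,|\Gamma_x(W_x-W_x')u(x)|\ \big|\ (\Gamma_y)_y\big]\ge c_1\norm{\Gamma_x}\,|u(x)|.
\]
Apply Eq.~\eqref{eq:sym} conditionally on the maps, and then Jensen's inequality to their law. The maps need not be independent of each other.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Keys that preserve a cone}

Replacing $W$ by $-W$ if necessary, assume that $\cS$ preserves $\cC$. Then $M^\top$ preserves the dual cone. By the Perron--Frobenius theorem for cones, it has a unit eigenvector $l$ in the dual cone, with eigenvalue $\lambda\ge0$. For nonzero $e\in\cC$, take $\Delta=-r\,le^\top/|e|$ in Eq.~\eqref{eq:interior}. This gives
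\[
0\le l\cdot(M+\Delta)e=\lambda\,l\cdot e-r|e|.
\]
So $\lambda>0$, and $|e|\le(\lambda/r)\,l\cdot e$ on $\cC$. Every unit $v$ can be written as $v_+-v_-$ with $v_\pm\in\cC$ of bounded norm. Since $K_L(\tau)v_\pm\in\cC$,
\[
a\le\frac\lambda r\,l\cdot M^L(v_++v_-)\le C\lambda^L .
\]
Together with $\rho_\tau\rho_c=|M^Lv|/a$ and $|M^Lv|\ge\lambda^L|l\cdot v|$, this proves (i).

\subsection{A martingale}

We now prove (ii). If $M$ has spectral radius zero, then $J_L=0$ for $L\ge d$ and there is nothing to prove. Otherwise, rescale $W$ so that the spectral radius is $1$, and hence $B\ge1$. Choose a unit $l\in\mathbb C^d$ with $l^*M=\lambda l^*$ and $|\lambda|=1$.

Let $\cF_n$ be generated by the keys in layers $1,\dots,n$, and write $(W_nu)(x)=W_{n,x}u(x)$. Starting from a perturbation $u$, define
\[
U_0=u,\qquad U_n=p*(W_nU_{n-1}),\qquad
y_n=\lambda^{-n}l^*U_n,\qquad Z_n=\sum_xy_n(x).
\]
We write $Z_n(u)$ when the starting point matters. For $u=pv$,
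\begin{equation}
K_n(x)v=W_{n,x}U_{n-1}(x),\qquad G_nv=\sum_xU_n(x).
\label{eq:link}
\end{equation}
The process $U_n$ is Markov. It satisfies $\norm{y_n}\le\norm{U_n}$ and $\norm{U_n}\le B\norm{U_{n-1}}$, and the latter also holds in $\ell^1$. Moreover,
\begin{equation}
y_{n+1}=p*(y_n+\zeta_n),\qquad
\zeta_n(x)=\lambda^{-n-1}l^*(W_{n+1,x}-M)U_n(x).
\label{eq:heat}
\end{equation}
Given $\cF_n$, the variables $\zeta_n(x)$ are independent and centered. Put $s_n=\sum_x\E[|\zeta_n(x)|^2\mid\cF_n]$. Assumption~\ref{ass} and compactness give $b>0$ such that
\begin{equation}
b\norm{U_n}^2\le s_n\le B^2\norm{U_n}^2.
\label{eq:variance}
\end{equation}
For any $q\in\ell^2$, we have $\E[\norm{q*\zeta_n}^2\mid\cF_n]=\norm q^2s_n$. Finally, $Z_n$ is a complex martingale whose increments have conditional variance $s_n$.

\subsection{Perturbations become concentrated}

\begin{lemma}[Return]\label{lem:return}
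If $p$ is recurrent, there is $\eta>0$ such that, for every starting perturbation, the time
\[
T=\min\{n\ge0:\norm{U_n}\ge\eta|Z_n|\}
\]
is almost surely finite and satisfies $\E|Z_T|\ge|Z_0|$.
\end{lemma}

The quadratic form in the first step is the truncated Green function used by \citet{carmona} for positive polymers.

\begin{proof}
Choose $m$ with $bR_m\ge2$, and define $\eta$ by $4mB^4\eta^2=1/3$. We may assume $T\ge1$, so that $Z_0\ne0$.

\emph{Step 1: the total changes little before time $T$.}
Let $\Phi(y)=\sum_{j=0}^{m-1}\norm{p^{*j}*y}^2$, so that $0\le\Phi(y)\le m\norm y^2$. By Eqs.~\eqref{eq:heat} and~\eqref{eq:variance},
\[
\E[\Phi(y_{n+1})\mid\cF_n]=\sum_{j=1}^m\norm{p^{*j}*y_n}^2+R_ms_n
\ge\Phi(y_n)+\norm{U_n}^2 .
\]
Fix $N\ge1$. Put $\theta=T\wedge N$ and $V=\E|Z_\theta-Z_0|^2=\E\sum_{n<\theta}s_n$, which is finite. Optional stopping gives
\[
V\le B^2\,\E\sum_{n<\theta}\norm{U_n}^2\le B^2\,\E\Phi(y_\theta)
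\le mB^4\,\E\norm{U_{\theta-1}}^2 .
\]
Since $\theta-1<T$, we have $\norm{U_{\theta-1}}\le\eta|Z_{\theta-1}|$. Doob's inequality then gives
\[
V\le mB^4\eta^2\,\E\max_{n\le\theta}|Z_n|^2\le\tfrac13(|Z_0|^2+V).
\]
Thus $V\le|Z_0|^2/2$ for every $N$. It follows that $Z_{n\wedge T}$ converges almost surely and in $L^2$ to a limit $Z_T$, with
\begin{equation}
\E Z_T=Z_0,\qquad
\E|Z_T-Z_0|^2=\E\sum_{n<T}s_n\le\tfrac12|Z_0|^2 .
\label{eq:stopped}
\end{equation}

\emph{Step 2: $Z_T=0$ on $\{T=\infty\}$.}
Fix $n$, and put
\[
\nu_j=\sum_{i=0}^{j-1}\mathbf 1_{\{T>n+i\}}\,p^{*(j-i)}*\zeta_{n+i},
\qquad
\delta_n=\E\sum_{n\le k<T}s_k .
\]
Orthogonality of martingale differences gives $\E\sum_{j=1}^N\norm{\nu_j}^2\le R_N\delta_n$. By Parseval's identity,
\[
\frac1{R_N}\sum_{j=1}^N\norm{p^{*j}*y_n}^2=\int|\hat y_n|^2\,d\mu_N,
\qquad
d\mu_N=\frac1{R_N}\sum_{j=1}^N|\hat p(\omega)|^{2j}\frac{d\omega}{(2\pi)^D}.
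\]
Each $\mu_N$ is a probability measure on the torus. Our assumptions on the support of $p$ give $|\hat p(\omega)|<1$ for $\omega\ne0$. Since $R_N\to\infty$, the measures $\mu_N$ converge weakly to the point mass at zero. The function $\hat y_n$ is continuous, so the integral tends to $|\hat y_n(0)|^2=|Z_n|^2$.

On $\{T=\infty\}$ we have $\nu_j=y_{n+j}-p^{*j}*y_n$. On this event, Eqs.~\eqref{eq:variance} and~\eqref{eq:stopped} also give $\sum_j\norm{y_{n+j}}^2<\infty$ almost surely. Therefore $R_N^{-1}\sum_{j\le N}\norm{\nu_j}^2\to|Z_n|^2$ there. Fatou's lemma yields
\[
\E\big[|Z_n|^2;\,T=\infty\big]\le\delta_n .
\]
As $\delta_n\to0$, the claim follows.

\emph{Step 3: $T$ is finite.}
Step 2 and Eq.~\eqref{eq:stopped} imply $\Prob(T=\infty)\le1/2$. This holds for every starting perturbation, so the Markov property gives $\Prob(T=\infty\mid\cF_n)\le1/2$ for all $n$. By L\'evy's zero--one law, $\Prob(T=\infty)=0$. Finally, $\E|Z_T|\ge|\E Z_T|=|Z_0|$.
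\end{proof}

\subsection{Concentration produces a gain or a cone}

\begin{lemma}[Gain]\label{lem:gain}
Suppose $W$ is not cone-preserving. For every $\eta>0$, there are $k\ge1$ and $\gamma>0$ such that
\[
\E|Z_k(u)|\ge(1+\gamma)|Z_0(u)|
\qquad\text{whenever }\norm u\ge\eta|Z_0(u)|.
\]
\end{lemma}

\begin{proof}
Suppose not. After rescaling, there are perturbations $u_j$ with $z_j:=Z_0(u_j)$ of modulus one, $\norm{u_j}\ge\eta$ and $\E|Z_j(u_j)|\le1+1/j$. Passing to a subsequence, assume $z_j\to z$.

For $|z|=1$, the function $\varphi_z(\xi)=|\xi|-\operatorname{Re}(\bar z\xi)$ is convex and nonnegative, and it vanishes exactly on the ray $z[0,\infty)$. Since $|Z_n|$ is a submartingale and $\E Z_k(u_j)=z_j$,
\begin{equation}
\E\,\varphi_{z_j}(Z_k(u_j))\longrightarrow0
\qquad\text{for each fixed }k.
\label{eq:ray}
\end{equation}
Lemma~\ref{lem:layer}, applied to $Z_1(u_j)$, shows that $\norm{u_j}$ is bounded.

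\emph{Step 1: a nonzero limit.}
Suppose that $\sup_x|u_j(x)|\to0$. Then $Z_1(u_j)-z_j$ is a sum of independent, centered, uniformly small terms. By Eq.~\eqref{eq:variance}, its variance is bounded above and away from zero. Along a subsequence, Lindeberg's theorem gives convergence in law to a centered Gaussian vector $\xi$ in $\mathbb C=\R^2$ that is not identically zero. Eq.~\eqref{eq:ray} forces $z+\xi$ to lie in a ray almost surely. This is impossible, because the support of $\xi$ contains a line.

We may therefore translate the $u_j$ and pass to a subsequence that converges pointwise to a bounded function $u$ with $u(0)\ne0$. At this stage, $u$ need not be summable.

\emph{Step 2: positivity for all local choices of keys.}
Fix $k$, a finite set $A\subset\{1,\dots,k\}\times\Z^D$, and matrices $w_{n,x}\in\conv\cS$ for $(n,x)\in A$. Set $w_{n,x}=M$ outside $A$. Let $\mathbf E_x$ denote expectation for a $p$-walk with $X_1=x$, and define the row vectors
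\[
H_w(x)=\mathbf E_x\big[\lambda^{-k}l^*w_{k,X_k}\cdots w_{1,X_1}-l^*\big].
\]
A path that avoids $A$ contributes zero. The probability of meeting $A$, summed over starting points, is at most $|A|$. Hence $\sum_x\sup_w|H_w(x)|\le2B^k|A|$.

Each path uses each key at most once. Writing $W_A$ for the actual keys on $A$, we therefore have
\[
\E[Z_k(u_j)\mid W_A]=z_j+\sum_xH_{W_A}(x)u_j(x).
\]
By dominated convergence, the right side tends uniformly to $F(W_A)$, where
\[
F(w)=z+\sum_xH_w(x)u(x).
\]
Conditional Jensen and Eq.~\eqref{eq:ray} give $\E\varphi_z(F(W_A))=0$. The function $F$ is continuous, and it is affine in each $w_{n,x}$ separately. Consequently,
\begin{equation}
F(w)\in z[0,\infty)\qquad\text{for all }w\in(\conv\cS)^A .
\label{eq:positive}
\end{equation}

\emph{Step 3: the limit is summable.}
Take $k=1$ and $w_{1,x}=M+\Delta_x$ on a finite set $I$, with $\norm{\Delta_x}\le r$. Eq.~\eqref{eq:positive} becomes
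\[
1+(\lambda z)^{-1}\sum_{x\in I}l^*\Delta_xu(x)\in[0,\infty).
\]
For $I=\{0\}$, the vectors $\Delta_0u(0)$ fill a ball around the origin. Thus $(\lambda z)^{-1}l^*$ is real. It is a left eigenvector of the real matrix $M$, so $\lambda=\pm1$.

Replace $W$ by $\lambda W$ and $l^*$ by $z^{-1}l^*$. This divides $F$ by $z$ and does not affect whether $W$ is cone-preserving. We may now assume that $\lambda=z=1$ and that $l$ is real. Choosing $\Delta_x=-r\,l\,u(x)^\top/|u(x)|$ wherever $u(x)\ne0$ gives $r\sum_{x\in I}|u(x)|\le1$. Hence $u\in\ell^1$. Put $\bar u=\sum_xu(x)$.

\emph{Step 4: the cone.}
Take $w_{1,0}=M+\Delta$. In each layer $2\le n\le k$, use a fixed matrix $w_n\in\conv\cS$ at all positions $|x|\le N$. Let $N\to\infty$ in Eq.~\eqref{eq:positive}. Since $u$ is summable, dominated convergence gives
\[
1-l\cdot\bar u+l\cdot w_k\cdots w_2\big(M\bar u+\Delta u(0)\big)\ge0 .
\]
Let $\Pi$ range over all finite products of elements of $\conv\cS$, including the empty product. Define
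\[
\mathcal O=\{e:l\cdot\Pi e\ge l\cdot\bar u-1\text{ for all }\Pi\},\qquad
\cC=\{e:l\cdot\Pi e\ge0\text{ for all }\Pi\}.
\]
Both sets are closed, convex and invariant under $\conv\cS$. We have just shown that $\mathcal O$ contains a ball centered at $M\bar u$. For small $\delta>0$, the matrix $(1+\delta)M$ lies in $\conv\cS$ and has spectral radius greater than one. Its powers are unbounded on that ball, so $\mathcal O$ is unbounded.

Take $e_j\in\mathcal O$ with $|e_j|\to\infty$. Any limit point of $e_j/|e_j|$ is a nonzero element of $\cC$. For every nonzero $e\in\cC$, the vectors $(M+\Delta)e$ fill a ball in $\cC$, so $\cC$ has interior. If $-e$ also belonged to $\cC$, then $l$ would vanish on this ball, which is impossible. Thus $\cC$ is a proper invariant cone, a contradiction.
\end{proof}

\subsection{From random times to exponential growth}

Put $g_n=\E\norm{l^*G_n}$, where $G_0=I$ and $l^*G_n$ is viewed as a map from $\R^d$ to $\mathbb C$. We have $g_0>0$. The sequence is nondecreasing because $\lambda^{-n}l^*G_n$ is a martingale.

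Let $G_n^{t,x}$ be the lag-summed Jacobian from position $x$ of layer $t$ to layer $t+n$. It has the law of $G_n$ and depends only on keys after layer $t$. Splitting paths at layer $t+1$ gives
\[
Z_{t+1+n}=\lambda^{-(t+1+n)}\sum_xl^*G_n^{t+1,x}\,W_{t+1,x}U_t(x).
\]
By Lemma~\ref{lem:layer},
\begin{equation}
\E\big[|Z_{t+1+n}|\ \big|\ \cF_t\big]\ge c_0\,g_n\norm{U_t}.
\label{eq:restart}
\end{equation}

Take $\eta$ from Lemma~\ref{lem:return}, and then $k,\gamma$ from Lemma~\ref{lem:gain}. Start at $u=pv_0$, where $v_0$ is a unit vector with $l^*v_0\ne0$. Let $T_1=T$, and let $T_{j+1}$ be the first $n\ge T_j+k$ with $\norm{U_n}\ge\eta|Z_n|$. By the strong Markov property and the two lemmas, all these times are finite, and
\[
\E|Z_{T_{j+1}}|\ge\E|Z_{T_j+k}|\ge(1+\gamma)\E|Z_{T_j}|.
\]
Therefore $\E\norm{U_{T_j}}\ge\eta(1+\gamma)^{j-1}|l^*v_0|\to\infty$. By monotone convergence, we can fix $j$ and $N$ such that
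\[
c_0\,\E\big[\norm{U_{T_j}};\,T_j\le N\big]\ge2 .
\]
The submartingale property of $|Z_n|$ and Eq.~\eqref{eq:restart} now give, for every $n\ge0$,
\[
g_{N+1+n}\ge\E|Z_{N+1+n}|
\ge\sum_{t=0}^N\E\big[|Z_{t+1+n}|;\,T_j=t\big]\ge2g_n .
\]
Hence $g_n\ge\frac12g_0\,2^{n/(N+1)}$. For an arbitrary unit $v$, Eq.~\eqref{eq:restart} with $t=0$ and $u=pv$ gives
\[
\E|G_Lv|\ge c_0\norm p\,g_{L-1}.
\]
Since $\norm{M^L}\le CL^{d-1}$, part (ii) follows with any $\kappa<(\log2)/(N+1)$.

\paragraph{The two extensions.}
Suppose attention is causal and lag zero is omitted. Split paths at the first layer. Every path through $x\ge1$ ends at a positive lag, so the corresponding map in Lemma~\ref{lem:layer} is unchanged. The last bound therefore holds with $(\sum_{x\ge1}p(x)^2)^{1/2}>0$ in place of $\norm p$, while the lens becomes $(1-p(0)^L)M^L$. For random attention weights as described after Theorem~\ref{thm:main}, conditioning on the keys recovers Eq.~\eqref{eq:paths}. The lens is unchanged, and Jensen's inequality shows that $\E|G_Lv|$ can only increase.

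\subsection{Transient attention}

Suppose $\E W=I$ and $\E|(W-I)e|^2\le s|e|^2$ for all $e$. Eq.~\eqref{eq:second} below gives $\rho_c^2\ge1-sR_\infty$. It remains to find laws with small $s$ that preserve no cone.

For $d=1$, use sign keys divided by their mean $\psi$, with $\psi$ close to one. For $d\ge2$, use $W=I+\varepsilon X$, where $X$ is uniform on the operator-norm unit ball and $\varepsilon$ is small. Assumption~\ref{ass} holds in both cases. In the second case, $-I$ preserves no proper cone. If $\cS$ preserved a proper cone $\cC$, every nonzero point of $\cC$ would be interior. Then $\cC\setminus\{0\}$ would be open and closed in the connected set $\R^d\setminus\{0\}$, which is impossible. This proves (iii). \qed

\section{Proof of Proposition~\ref{prop:omega}}\label{app:omega}

Define $U_n$ as above from $U_0=pv$, without rescaling $W$. Apply Lemma~\ref{lem:layer} to the last layer, using Eq.~\eqref{eq:link} and $\Gamma_x=e^{-\mathrm i\omega\cdot x}I$. This gives
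\[
\E|G_L^\omega v|\ge c_0\E\norm{U_{L-1}}\ge c_0\norm{\E U_{L-1}}
=c_0\norm{p^{*L}}\,|M^{L-1}v|.
\]
The first claim follows from $|J_L^\omega v|\le|\hat p(\omega)|^L\norm M\,|M^{L-1}v|$. By Parseval's identity, $\norm{p^{*L}}^{1/L}\to\sup|\hat p|=1$, whereas $|\hat p(\omega)|<1$ for $\omega\ne0$.

If $p$ has finite support, then $U_{L-1}$ occupies $O(L^D)$ sites. By Cauchy--Schwarz,
\[
a\le B\,\E\sum_x|U_{L-1}(x)|\le CL^{D/2}\,\E\norm{U_{L-1}}
\le Cc_0^{-1}L^{D/2}\,\E|G_Lv|.
\]
These quantities are positive, since under Assumption~\ref{ass} each layer maps a nonzero perturbation to one with positive variance. \qed

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

For a bounded, real, positive semidefinite kernel $Q$ on $\Z^D\times\Z^D$, define the seminorm
\[
\norm u_Q^2=\sum_{x,y}Q(x,y)\,u(x)\cdot u(y).
\]
For $s\ge0$, put
\[
Q^s(x,y)=(1+s\mathbf 1_{\{x=y\}})Q(x,y),\qquad
(\mathcal T_sQ)(x,y)=\sum_{\tau,\tau'}p(\tau)p(\tau')Q^s(x+\tau,y+\tau').
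\]
Both kernels are bounded and positive semidefinite, and $\norm u_{\mathcal T_sQ}=\norm{p*u}_{Q^s}$.

\paragraph{One layer.}
Fix $u$, and let $t=\sum_xQ(x,x)|u(x)|^2$. The perturbation $W_nu$ has the law of $u+\zeta$, where $\zeta(x)=\varepsilon d^{-1/2}|u(x)|\,\xi_x$ and the $\xi_x$ are independent standard Gaussian vectors in $\R^d$. Thus
\[
\E\norm{u+\zeta}_Q^2=\norm u_Q^2+\varepsilon^2t .
\]
The triangle and Cauchy--Schwarz inequalities give
\[
\norm\zeta_Q\le\sum_x\sqrt{Q(x,x)}\,|\zeta(x)|
\le\varepsilon\sqrt{t/d}\,\Big(\sum_x|\xi_x|^2\Big)^{1/2}.
\]
So $\norm{u+\zeta}_Q$ is an $\varepsilon\sqrt{t/d}$-Lipschitz function of $\xi$. By the Gaussian Poincar\'e inequality, the variance of a Lipschitz function of a standard Gaussian vector is at most its squared Lipschitz constant. We apply this with noise at finitely many sites and pass to the $L^2$ limit. The variance is at most $\varepsilon^2t/d$. With $s_-=(1-1/d)\varepsilon^2$ and $s_+=\varepsilon^2$, we obtain
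\[
\norm u_{Q^{s_-}}\le\E\norm{W_nu}_Q\le\norm u_{Q^{s_+}}.
\]

\paragraph{All layers.}
Let $V_n(x)=K_n(x)v$, with $V_0=\delta_0v$. Then $V_n=W_n(p*V_{n-1})$, and $V_n$ is almost surely summable. The last display gives
\[
\E\norm{V_{n-1}}_{\mathcal T_{s_-}Q}\le\E\norm{V_n}_Q\le\E\norm{V_{n-1}}_{\mathcal T_{s_+}Q}.
\]
Iterate each inequality, starting from $Q(x,y)=\operatorname{Re}\big(f(x)\overline{f(y)}\big)$. For this kernel, $\norm{V_L}_Q=|G_L^fv|$ and $(\mathcal T_s^LQ)(0,0)=\Lambda_L^f(s)$. This proves the boxed inequality. Also, $\E G_L^f=\E[f(S_L)]\,I$, which gives the formula for the lens.

\paragraph{Counting meetings.}
Write $\Lambda_L$ for the case $f=1$. Expanding $(1+s)^{\cN_L}$ over subsets of meeting times gives
\[
\Lambda_L(s)=1+\sum_{k\ge1}s^k\sum_{0=n_0<n_1<\dots<n_k\le L}\ \prod_{i=1}^k\norm{p^{*(n_i-n_{i-1})}}^2 .
\]
Hence $\Lambda_L(s)\ge1+sR_L$, and $\Lambda_L(s)\le(1-sR_L)^{-1}$ when $sR_L<1$. This proves Eq.~\eqref{eq:depth}. If $sR_\infty>1$, choose $m$ with $sR_m>1$. Keeping the terms with $k$ gaps of length at most $m$ gives $\Lambda_{km}(s)\ge(sR_m)^k$. As $\Lambda_L$ is nondecreasing in $L$, it grows exponentially. \qed

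\paragraph{General keys with mean $I$.}
If $\E W=I$ and $\E|(W-I)e|^2\le s|e|^2$, then $\E\norm{W_nu}_Q^2\le\norm u_{Q^s}^2$. The same iteration, applied to second moments, gives
\begin{equation}
\E|G_Lv|^2\le\Lambda_L(s),\qquad\text{and hence}\qquad\rho_c^2\ge1-sR_L .
\label{eq:second}
\end{equation}
This is the classical second-moment computation for polymers \citep{bolthausen}. The first inequality is an equality for scalar keys of variance $s$. Eq.~\eqref{eq:signs} is the case $s=\psi^{-2}-1$.

\section{Attention profiles}\label{app:profiles}

Let $q$ be the law of $S_1-S_1'$. If $D=1$ and $p$ has finite mean, then $q$ is centered and its walk is recurrent \citep{chung}. In general,
\[
1-|\hat p(\omega)|^2=\sum_xq(x)\big(1-\cos(\omega\cdot x)\big),\qquad
\norm{p^{*n}}^2=\int_{[-\pi,\pi]^D}|\hat p(\omega)|^{2n}\frac{d\omega}{(2\pi)^D}.
\]
If the first expression is of order $|\omega|^\alpha$, the second is of order $n^{-D/\alpha}$. Finite variance gives $\alpha=2$. For a causal power law,
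\[
q(x)=\sum_{y\ge0}p(y)p(y+|x|)\asymp(1+|x|)^{-\beta},
\]
which gives $\alpha=\beta-1$ when $1<\beta<3$. Summing $n^{-D/\alpha}$ over $n\le L$ gives the orders of $R_L$ in the table. Together with the finite-mean case, it shows that a causal power law is recurrent exactly when $\beta\ge2$.

\end{document}
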